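\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Keeping the Limits in Transients: Exponentially Convergent Distributed Optimal Control of Stand-alone DC Microgrids with Resistive Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The converters of a stand-alone direct current (DC) system may run under power, voltage or droop control. A known distributed algorithm drives their commands to the optimal power flow (OPF) solution and keeps the power and voltage commands in range. It comes with no convergence rate and no bound on the quantities that are not commanded. This paper gives a distributed sampled-data controller under which the actual generations, voltages and tie-line currents satisfy their limits at every instant and converge exponentially to the global optimum of the nonconvex OPF problem. The network has resistive lines, bus capacitors and constant power loads, and the three control types may be mixed. The sampling period is arbitrary, no gain is tuned, and the smooth increasing costs need only be convex. We assume a strictly feasible initial steady state, nonzero loss at the optimum, a common upper voltage limit below twice each lower limit, a stability condition on the primary controls and, if lines are rated, a condition on the ratings. The controller keeps the state in an invariant box. After one network-wide initialization, the microgrids move and shrink this box by local descent on a potential function. The decay rate is proved positive but is not computed.
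\end{abstract}

\begin{IEEEkeywords}
Distributed control, DC microgrid, optimal power flow, transient constraint, exponential convergence.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{tand-alone} DC microgrids have no substation to absorb a power mismatch. When several of them are interconnected, a change of one set-point moves the voltages and outputs of the others. Their primary controllers usually differ: some hold a power, some hold a voltage, and some follow a droop law. A higher control layer should bring such a system to its cheapest operating point without replacing these controllers and without overloading any device on the way.

Wang, Liu, Chen, Low and Mei \cite{Wang} designed such a layer from the exact conic relaxation of the DC OPF problem \cite{Gan,Li}. Their main theorem states that, for strongly convex costs, a distributed primal-dual flow converges asymptotically to the optimum. Its power and voltage commands stay within their limits. The theorem concerns the commands only. It does not bound the voltage of a power controlled unit, the output of a voltage controlled unit, or either quantity of a droop unit. It gives no rate, and tie-line limits are left as future work.

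Later research has treated speed and safety largely apart. Exponential rates are known for augmented primal-dual flows with strongly convex costs \cite{Qu,Tang}, whose trajectories need not be feasible. Distributed methods with feasible iterates exist for convex programs \cite{Wu,Mestres,Liu}. Among them, \cite{Liu} reaches the exact optimum, with a rate, under linear coupling constraints. Feasible transitions for nonconvex OPF have been computed centrally on steady-state models \cite{Lee,Colot}. For DC microgrids with electrical dynamics, \cite{Skaga} obtains current sharing and voltage containment under time-scale separation, and \cite{Chen} analyzes the local stability of incremental cost consensus. We know of no earlier distributed controller that enforces all operating limits along the electrical transient and converges exponentially to the global OPF solution.

This paper constructs one, for resistive lines and the converter models of Section II. Its contributions are the following.
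\begin{itemize}
\item Actual generations, voltages and tie-line currents stay within their limits at all times, including between samples. Control types may be mixed, and buses without generation are allowed.
\item The closed loop converges exponentially to the global optimum for every sampling period. Strong convexity, strict complementarity and independence of the active constraints are not needed.
\item After initialization, only neighbors communicate, and no step size or network-wide constant is used.
\end{itemize}
These statements need assumptions A1--A5 below. Beyond the setting of \cite{Wang}, these ask for a voltage band of ratio less than two, a stability condition on the primary controls, a strictly feasible start, and compatible line ratings when ratings are present.

Several ingredients are borrowed. Filtering commands through invariant sets is the idea of reference governors \cite{Garone}, which also have distributed versions \cite{Casavola}. Invariant boxes come from the theory of monotone systems \cite{Smith}. The logarithmic potential is in the spirit of \cite{Karmarkar}, and the rule that selects who moves is the maximum-gain rule of \cite{MGM}. The target dispatch is computed by Douglas--Rachford splitting \cite{Lions,Eckstein}, which in its ADMM form is standard for OPF \cite{Peng}. Its error bound is of the type studied in \cite{Hager}. The link between exact relaxation and absence of spurious local optima is developed in \cite{Zhou}. What is new is the local rule for moving the box, together with the proof that the box cannot stall and contracts geometrically onto the optimum.

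Section II gives the network model and Section III studies the OPF problem. Section IV presents the controller and the main theorem. Sections V and VI cover implementation and examples, and Section VII concludes. The longer proofs are in the appendices.

\section{Network Model}

The system is a connected graph $(\mathcal N,\mathcal E)$ with $n\ge2$ buses, one per microgrid. We write $i\sim k$ for a line, $N_i$ for the neighbors of $i$, and $\overline N_i=N_i\cup\{i\}$. Line $i\sim k$ has conductance $g_{ik}>0$, and $Y$ is the conductance Laplacian. Bus $i$ has voltage $V_i>0$ and a constant power load $d_i>0$. Put
\begin{align*}
I_{ik}&=g_{ik}(V_i-V_k),\qquad I_i=\sum\nolimits_{k\in N_i}I_{ik},\\
p_i(V)&=d_i+V_iI_i .
\end{align*}
Thus $p_i(V)$ is the generation needed in steady state. Its Jacobian $J=J(V)$ is given by
\begin{equation}\label{J}
(Jh)_i=\sum\nolimits_{k\in N_i}g_{ik}\big[(2V_i-V_k)h_i-V_ih_k\big].
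\end{equation}

With bus capacitance $\mathsf C_i>0$, actual generation $p_i^g$ and command $u_i$, the dynamics are
\begin{subequations}\label{plant}
\begin{align}
\mathsf C_iV_i\dot V_i&=p_i^g-p_i(V),\\
p_i^g&=u_i-a_iV_i^2+\chi_i\,p_i(V).
\end{align}
\end{subequations}
The constants $a_i,\chi_i$ describe the control type.
\begin{itemize}
\item \emph{Power control:} $a_i=\chi_i=0$.
\item \emph{Droop control:} $\chi_i=0$ and $a_i=1/k_i$. This is the law $V_i^2-v_i^{\rm ref}=-k_i(p_i^g-\hat p_i)$ of \cite{Wang}, with $k_i>0$ and $u_i=\hat p_i+a_iv_i^{\rm ref}$.
\item \emph{Voltage control:} $\chi_i=1$ and $a_i>0$. Then $V_i^2$ follows the reference $u_i/a_i$ through a first-order lag.
\end{itemize}
Equivalently, $\mathsf C_i\dot V_i=R_i(V,u)$, where
\begin{align*}
R_i(V,u)&=\big(u_i-H_i(V)\big)/V_i,\\
H_i(V)&=a_iV_i^2+(1-\chi_i)p_i(V).
\end{align*}
The function $R_i$ is nondecreasing in $V_k$ for $k\ne i$.

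The operating limits are
\begin{subequations}\label{limits}
\begin{gather}
0\le p_i^g\le\overline p_i,\\
\underline V_i\le V_i\le\overline V,\qquad |I_{ik}|\le\overline I_{ik},\label{limB}
\end{gather}
\end{subequations}
with $\underline V_i>0$ and $\overline I_{ik}=\overline I_{ki}\in(0,\infty]$. As in \cite{Wang}, the upper voltage limit is common to all buses. The set $\mathcal N_0$ of buses with $\overline p_i=0$ may be nonempty. These buses are treated as power controlled, with $u_i$ fixed at $0$.

Vector inequalities and the positive part $(\cdot)_+$ are componentwise. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Optimal Power Flow Problem}

\subsection{OPF Model}

Let $\mathcal B$ be the polytope \eqref{limB}. It is defined by inequalities $\sigma(V)\ge0$, where $\sigma$ ranges over the affine functions $V_i-\underline V_i$, $\overline V-V_i$ and, for each direction of each rated line, $\overline I_{ik}-I_{ik}$. We call $\sigma$ \emph{active} at $V$ if $\sigma(V)=0$. The feasible steady states form the set
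\[
\mathcal F=\{V\in\mathcal B:\ 0\le p(V)\le\overline p\}.
\]
The problem and its relaxation are
\begin{align*}
\text{OPF:}\quad&\min_{V\in\mathcal F}\ \sum\nolimits_if_i(p_i(V)),\\
\text{ROPF:}\quad&\min_{V\in\mathcal B,\ 0\le y\le\overline p}\ \sum\nolimits_if_i(y_i)\quad\text{s.t. }p(V)\le y .
\end{align*}
ROPF is convex in $y$ and the squared voltages $v_i=V_i^2$. Indeed, $p_i=d_i+\sum_kg_{ik}(v_i-\sqrt{v_iv_k})$, and a line limit reads $v_i\le(\sqrt{v_k}+\overline I_{ik}/g_{ik})^2$. The constraints $p_i\ge0$ of OPF are reverse convex. We assume the following.
\begin{itemize}
\item[\textbf{A1}:] Each $f_i$ is convex, with a positive and Lipschitz derivative on $[0,\overline p_i]$.
\item[\textbf{A2}:] Some $W^\circ$ in the interior of $\mathcal B$ has $p(W^\circ)<\overline p$. No solution of OPF has all voltages equal.
\item[\textbf{A3}:] If $V\in\mathcal B$, $p(V)\le\overline p$ and $p_i(V)\le0$, then $I_{ik}<\overline I_{ik}$ for all $k\in N_i$.
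\end{itemize}
A1 admits linear costs. A2 is the counterpart of the Slater and positive-loss conditions of \cite{Wang}. A3 says that a bus which generates nothing does not export at a line rating, and is related to \cite[Theorem 6]{Li}. It is vacuous without ratings. It also holds if, for both directions of every rated line,
\begin{equation}\label{rating}
\sum\nolimits_{j\in N_i\setminus\{k\}}\overline I_{ij}<\overline I_{ik}+d_i/\overline V,
\end{equation}
because $I_{ik}=\overline I_{ik}$ then forces $I_i>-d_i/V_i$. Paths and rings with equal ratings satisfy \eqref{rating}.

\subsection{Uniqueness and Sharpness of the Optimal Solution}

\begin{theorem}\label{th:opf}
Under A1--A3, ROPF has exactly one solution $(V^*,p^*)$. It satisfies $p^*=p(V^*)$, so $V^*$ is the unique solution of OPF. Moreover,
\begin{equation}\label{sharp}
\|V-V^*\|\le C\,\|(p(V)-p^*)_+\|\quad\text{for all }V\in\mathcal B .
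\end{equation}
\end{theorem}

Without line limits, exactness and uniqueness are due to \cite{Li}, which extends \cite{Gan}. The bound \eqref{sharp} is what the controller needs: it is enough to remove generation in excess of $p^*$. The next lemma shows that the nonconvex constraints do not obstruct this to first order.

\begin{lemma}\label{lem:dir}
Assume A3 and $2\underline V_i>\overline V$ for all $i$. For any $X,W\in\mathcal F$ there is a vector $h$ such that
\begin{enumerate}
\item $(J(X)h)_i\le p_i(W)-p_i(X)$ for all $i$, with equality if $p_i(X)=0$;
\item $\nabla\sigma^Th\ge0$ for every $\sigma$ active at $X$, with strict inequality if $\sigma(W)>0$.
\end{enumerate}
\end{lemma}

Both results are proved in Appendix A.

\section{Control Scheme Design}

\subsection{Distributed Algorithm}

The controller acts in rounds $\nu=0,1,\dots$ at times $\nu T$, where $T>0$. A planner estimates $p^*$, and a moving box determines the commands.

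\emph{1) Planner.} Bus $i$ keeps copies $x_i=(x_{ik})_{k\in\overline N_i}$ of the nearby squared voltages and a vector $z_i$ of the same size. Let $\mathcal C_i$ be the compact convex set of pairs $(x_i,y_i)$ with
\begin{gather*}
d_i+\sum\nolimits_{k\in N_i}g_{ik}\big(x_{ii}-\sqrt{x_{ii}x_{ik}}\big)\le y_i,\\
0\le y_i\le\overline p_i,\qquad \underline V_i^2\le x_{ii}\le\overline V^2,
\end{gather*}
and, for $k\in N_i$,
\[
x_{ii}\le\big(\sqrt{x_{ik}}+\overline I_{ik}/g_{ik}\big)^2,\qquad \tfrac12\underline V_k^2\le x_{ik}\le2\overline V^2 .
\]
Let $\Pi$ be the orthogonal projection that replaces all copies of each squared voltage by their average. From any $z^0$, and with $\phi_i^0=1$, iterate
\begin{subequations}\label{planner}
\begin{align}
(x_i^\nu,y_i^\nu)&=\arg\min_{\mathcal C_i}\ f_i(y_i)+\tfrac12\|x_i-z_i^\nu\|^2,\label{prox}\\
z^{\nu+1}&=z^\nu-x^\nu+\Pi(2x^\nu-z^\nu),\\
\phi_i^{\nu+1}&=\max\Big\{\|z_i^{\nu+1}-z_i^\nu\|,\ \tfrac12\max_{k\in\overline N_i}\phi_k^\nu\Big\}.\label{phi}
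\end{align}
\end{subequations}
The scalar $\phi_i$ tells bus $i$ how much the planner has recently moved.

\emph{2) Box.} Bus $i$ keeps an interval $[L_i,U_i]$ that contains its voltage. Write $\omega=(L,U,u)$, where the $u_i$ with $i\in\mathcal N_0$ are not variables. Define
\begin{align*}
G_i^+&=u_i-a_iL_i^2+\chi_i\Big[d_i+U_i\sum\nolimits_kg_{ik}(U_i-L_k)\Big],\\
G_i^-&=u_i-a_iU_i^2+\chi_i\Big[d_i+L_i\sum\nolimits_kg_{ik}(L_i-U_k)\Big].
\end{align*}
These will bound $p_i^g$ on the box $[L,U]$. The \emph{limit slacks} of bus $i$ are
\begin{gather*}
L_i-\underline V_i,\qquad \overline V-U_i,\qquad G_i^-,\qquad\overline p_i-G_i^+,\\
\overline I_{ik}-g_{ik}(U_i-L_k)\qquad(k\in N_i,\ \overline I_{ik}<\infty),
\end{gather*}
with the two generation slacks omitted for $i\in\mathcal N_0$. Its \emph{drift slacks} are
\[
R_i(L,u)\quad\text{and}\quad-R_i(U,u).
\]
Let $m_i$ be the number of slacks of bus $i$, let $m=\sum_im_i$, and let $\underline s(\omega)$ be the smallest slack in the network. The set
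\[
\Omega=\{\omega:\ L\le U,\ \underline s(\omega)\ge0\}
\]
is compact. Let $\Omega^\circ$ be its subset where $\underline s>0$.

\emph{3) Potential.} Bus $i$ also keeps an error scale $\tau_i>0$, initialized arbitrarily. Put $b(r)=r-1-\log r$ for $0<r\le1$ and $b(r)=0$ for $r\ge1$. For a target $y$ and a threshold $\theta>0$, define
\begin{subequations}\label{potential}
\begin{align}
E_i&=\big[(G_i^+-y_i)_+^2+(U_i-L_i)^2\big]/\tau_i^2,\\
\Phi&=\sum_iE_i+\sum_{i\sim k}\Big(\frac{\tau_i}{\tau_k}+\frac{\tau_k}{\tau_i}\Big),\\
\Psi&=\Phi+\sum_i4m_i\log\tau_i+\sum_{\text{slacks }s}b\big(s(\omega)/\theta\big).
\end{align}
\end{subequations}
Each term involves the variables of only one set $\overline N_i$.

A \emph{move} of bus $i$ in round $\nu$ changes at most one of $L_i,U_i,u_i,\tau_i$. It is \emph{admissible} under the following rules.
\begin{itemize}
\item A change of $L_i$, $U_i$ or $u_i$ has size at most $\min_{k\in\overline N_i}\tau_k$. It keeps all slacks positive, and it keeps the measured voltage $V_i(\nu T)$ in $[L_i,U_i]$.
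\item A new scale $\tau_i'$ lies in $[\tau_i/2,2\tau_i]$ and satisfies $\tau_i'\ge\min\{\tau_i,\sqrt{\phi_i^\nu}\}$.
\end{itemize}
The \emph{gain} of a move is the decrease of $\Psi$ that it causes, with $y=y^\nu$ and $\theta=\theta_\nu:=(\nu+1)^{-1/4}$.

\emph{4) One round.} Starting from $(\omega^\nu,\tau^\nu)$, every bus does the following.
\begin{enumerate}
\item It performs its part of \eqref{planner}.
\item It proposes an admissible move whose gain is at least half the supremum over its admissible moves. Doing nothing is admissible, so this gain is nonnegative.
\item It executes the proposal if its gain is the largest within two hops. Ties go to the larger index.
\end{enumerate}
The result is $(\omega^{\nu+1},\tau^{\nu+1})$. The command $u^{\nu+1}$ is held on $[\nu T,(\nu+1)T)$.

\subsection{Transient Constraints}

Let $S$ be the set of buses with $\chi_i=0$. Two more assumptions are needed.
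\begin{itemize}
\item[\textbf{A4}:] $2\underline V_i>\overline V$ for all $i$, and the matrix $Y_{SS}+\operatorname{diag}(a_i-d_i/\underline V_i^2)_{i\in S}$ is positive definite.
\item[\textbf{A5}:] $\omega^0\in\Omega^\circ$ and $L^0\le V(0)\le U^0$.
\end{itemize}
The matrix condition says that lines and droop outweigh the negative incremental conductance of the loads. It is vacuous if all buses are voltage controlled. Section V shows that A5 can be met at every strictly feasible steady state.

\begin{lemma}\label{lem:safe}
Under A4 and A5, $\omega^\nu\in\Omega^\circ$ for all $\nu$. At every time $t\ge0$ the current box satisfies
\begin{equation}\label{enclose}
L\le V(t)\le U,\qquad G^-\le p^g(t)\le G^+,
\end{equation}
and the limits \eqref{limits} hold. There is $c_T>0$ such that, for all $i$ and $\nu\ge1$,
\begin{equation}\label{room}
\min\{V_i(\nu T)-L_i^\nu,\ U_i^\nu-V_i(\nu T)\}\ge c_T\,\underline s(\omega^\nu).
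\end{equation}
\end{lemma}

\begin{proof}
Two executing buses are at least three hops apart, so no slack is changed by two moves. A round therefore preserves $\omega\in\Omega^\circ$ and $V\in[L,U]$.

Between rounds, let $V$ lie in the box. Since $R_i$ is nondecreasing in the other voltages and Lipschitz in $V_i$,
\[
\mathsf C_i\dot V_i\ge R_i(L,u)-C(V_i-L_i)\ge\underline s-C(V_i-L_i).
\]
Likewise $-\mathsf C_i\dot V_i\ge\underline s-C(U_i-V_i)$. The vector field points strictly inward on every face, so the box is invariant. Integrating the two inequalities over one period gives \eqref{room}.

By \eqref{J} and $2\underline V_i>\overline V$, the function $p_i$ increases in $V_i$ and decreases in each neighboring voltage. This gives the second part of \eqref{enclose}. The limit slacks then give \eqref{limits}.
\end{proof}

\subsection{Convergence Analysis}

We begin with the planner. Let $r_\nu=\|z^{\nu+1}-z^\nu\|$.

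\begin{theorem}\label{th:plan}
Under A1--A3 there is $\rho\in(0,1)$ with the following property. For every $z^0$, the sequence $r_\nu$ is nonincreasing, $r_\nu=O(\rho^\nu)$, and for all large $\nu$
\[
\|y^\nu-p^*\|+\max\nolimits_i|x_{ii}^\nu-(V_i^*)^2|\le Cr_\nu .
\]
\end{theorem}

The proof is in Appendix B. The values $y_i^\nu$ and $x_{ii}^\nu$ always lie in their ranges. The planner alone therefore gives the kind of guarantee obtained in \cite{Wang}, from any initial state, with a linear rate and without A4 or A5. Our main theorem concerns the physical closed loop.

\begin{theorem}\label{th:main}
Assume A1--A5 and let $T>0$ be arbitrary. Then the network \eqref{plant} under the controller of Section IV-A has the following properties.
\begin{enumerate}
\item All generation, voltage and tie-line limits \eqref{limits} hold for every $t\ge0$.
\item There are $\alpha,C>0$ such that, for every $t\ge0$,
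\[
\|V(t)-V^*\|+\|p^g(t)-p^*\|\le Ce^{-\alpha t},
\]
where $V^*$ is the unique global solution of OPF.
\end{enumerate}
The exponent $\alpha$ depends on the network data, the costs and $T$, but not on the initial state. The factor $C$ may depend on the initial state.
\end{theorem}

The proof is in Appendix C. Its central step shows that, after a transient, some bus can lower $\Psi$ by a fixed amount in every round, unless the box is waiting for the planner. Since $\Psi$ bounds the logarithm of the error, the error decays geometrically.

\section{Implementation}

Each converter keeps its own control law. It receives the power reference $u_i$, the droop offset $u_i-a_iv_i^{\rm ref}$, or the voltage reference $\sqrt{u_i/a_i}$. A move changes the command of the moving bus only.

A round needs one small convex program and at most four scalar searches per bus. The slacks of a neighbor, and its bound $G_k^+$, are affine in $L_i$ and $U_i$. Bus $i$ can therefore evaluate its gains from a fixed number of scalars sent by each neighbor. Averaging and selection take two exchanges each. The number of exchanges per round is thus independent of $n$. Costs are not exchanged, and the capacitances need not be known.

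\begin{remark}
Let $V^0$ be a steady state that satisfies all limits strictly, apart from $p_i=0$ on $\mathcal N_0$. Put $u^0=H(V^0)$ and $M=-\partial R/\partial V$ at $(V^0,u^0)$. Under A4, $M^{-1}\ge0$, as shown in Appendix C. Take
\[
L^0=V^0-\varepsilon M^{-1}\mathbf 1,\qquad U^0=V^0+\varepsilon M^{-1}\mathbf 1 .
\]
Every drift slack equals $\varepsilon+O(\varepsilon^2)$, so A5 holds for small $\varepsilon>0$. This is the only network-wide computation.
\end{remark}

\section{Case Studies}

The two examples are analytic and in per unit. No simulation is reported.

\subsection{A System with Three Control Types}

Take the path $1\sim2\sim3$ with $g_{ik}=100$, $\overline I_{ik}=4$ and voltage band $[0.9,1]$. Buses 1, 2 and 3 use voltage, power and droop control, respectively. Let $d=(1,1.98,1.97)$ and $\overline p=(5,1,1)$, with linear cost $2p_1^g+p_2^g+p_3^g$.

The steady state $V^0=(0.99,0.96,0.945)$ has generation $(3.97,0.54,0.5525)$ and line currents $3$ and $1.5$, so it is strictly feasible. Equal voltages are infeasible, and \eqref{rating} holds. The least eigenvalue of $Y_{SS}$ exceeds $38$, while $d_i/\underline V_i^2<2.5$. Theorem \ref{th:main} therefore applies. The optimum is $V^*=(1,0.98,0.97)$ with $p^*=(3,1,1)$, and its power balance multipliers are approximately $(2,2.084,2.127)$.

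Suppose instead that the exact optimal commands are applied at once at $V^0$. The power and voltage references are in range. Yet the droop unit immediately produces
\[
p_3^g=1+a_3(0.97^2-0.945^2)>\overline p_3,
\]
whatever its droop coefficient. Bounds on the commands thus do not imply \eqref{limits}.

\subsection{Width of the Voltage Band}

Take two voltage controlled buses with large capacities, joined by an unrated line with $g_{12}=1$. Let $\overline V=1$, $\underline V_1=1-\varepsilon$ and $\underline V_2=\beta<1/2$. Choose $\varepsilon>0$ and $d_2$ with
\[
\beta(1-\beta)<d_2<1/4-\varepsilon/2 .
\]
There are strictly feasible steady states near $(1,\beta)$. No point with $V_1/2\le V_2\le1/2$ is feasible, since $p_2=d_2-V_2(V_1-V_2)<0$ there. If $V_2<V_1/2$, replacing $V_2$ by $V_1-V_2$ preserves feasibility and $p_2$, and lowers $p_1$. Hence the optimum has $V_2>1/2$, and no path in $\mathcal F$ joins it to the states near $(1,\beta)$. For schemes that follow a path of feasible steady states, the ratio two in A4 cannot be enlarged.

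\section{Conclusion}

Under A1--A5, microgrids with different primary controls can be steered to the global OPF solution at an exponential rate, by neighbor communication, while all operating limits hold throughout the transient. The analysis assumes constant and locally known loads, exact measurements and line parameters, and instantaneous rounds. Line inductance and higher-order converter dynamics are not covered, because the invariant box relies on monotonicity. The exponent comes from compactness arguments. An explicit bound on it, and the treatment of ratings that violate A3, remain open.

\appendices

\section{Proofs of Theorem \ref{th:opf} and Lemma \ref{lem:dir}}

We use standard facts on M-matrices \cite[Ch. 6]{Berman}. Let $Q$ have nonpositive off-diagonal entries. If $Q$ is symmetric positive definite, or if $Qw>0$ for some $w>0$, then $Q^{-1}\ge0$. Whenever $Q^{-1}\ge0$, the entry $(Q^{-1})_{ik}$ is positive exactly when $k=i$ or $k$ can be reached from $i$ along nonzero off-diagonal entries.

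Three observations are needed. For $V,W\in\mathcal B$ define $\eta=\eta(V,W)$ by $\eta_i=(W_i^2-V_i^2)/(2V_i)$.

First, substitution in \eqref{J} gives
\begin{multline}\label{breg}
p_i(W)-p_i(V)-(J(V)\eta)_i\\
=\frac12\sum_{k\in N_i}g_{ik}V_iV_k\Big(\frac{W_i}{V_i}-\frac{W_k}{V_k}\Big)^2\ge0 .
\end{multline}

Second, if $\sigma$ is active at $V$, then
\begin{equation}\label{tangent}
\nabla\sigma^T\eta\ge0,\quad\text{strictly if }\sigma(W)>0 .
\end{equation}
This is immediate for the voltage limits. For a line, put $e=\overline I_{ik}/g_{ik}$, so that $V_i=V_k+e$ and $W_i\le W_k+e$. Then
\begin{align*}
\eta_i&\le\frac{(W_k+e)^2-(V_k+e)^2}{2(V_k+e)}\\
&=W_k-V_k+\frac{(W_k-V_k)^2}{2(V_k+e)}\le\eta_k ,
\end{align*}
and the first inequality is strict if $\sigma(W)>0$.

Third, let $V\in\mathcal B$, $p(V)\le\overline p$ and $p_i(V)\le0$. Then $I_i<0$, so $V_i<\overline V$. Together with A3 this gives
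\begin{equation}\label{free}
\partial\sigma/\partial V_i\ge0\quad\text{for every $\sigma$ active at }V.
\end{equation}

\subsection{Proof of Theorem \ref{th:opf}}

\begin{proof}
ROPF has a solution $(V,y)$ by compactness. It is convex in the squared voltages and satisfies Slater's condition by A2. Written in the variable $V$, its KKT conditions give $\mu\ge0$ and $\lambda_\sigma\ge0$ with
\begin{equation}\label{kkt}
J^T\mu=\sum_{\sigma\text{ active}}\lambda_\sigma\nabla\sigma,\qquad\mu_i\big(y_i-p_i(V)\big)=0,
\end{equation}
and $(f_i'(y_i)-\mu_i)(y_i'-y_i)\ge0$ for all $y_i'\in[0,\overline p_i]$. Steps 1 and 2 apply to every such choice of multipliers.

\emph{Step 1: $\mu>0$.} Suppose $\mu_i=0$. By A1, $y_i=0$, so $p_i(V)\le0$ and $I_i<0$. By \eqref{free} and \eqref{kkt},
\[
0\le(J^T\mu)_i=-\sum\nolimits_{k\in N_i}g_{ik}V_k\mu_k .
\]
Hence $\mu$ vanishes at the neighbors of $i$, and by connectivity everywhere. Then all $I_i$ are negative, contradicting $\sum_iI_i=0$. So $\mu>0$, $y=p(V)$, and $V$ solves OPF.

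\emph{Step 2: the upper voltage limit of some bus $j$ has a positive multiplier.} Take $h_i=1/V_i$. Then
\[
(Jh)_i=-\sum\nolimits_kg_{ik}(V_i-V_k)^2/(V_iV_k).
\]
The voltages are not all equal, so $\mu^TJh<0$. Active lower voltage limits and active line limits have $\nabla\sigma^Th>0$. The claim follows from \eqref{kkt}.

\emph{Step 3: uniqueness.} If $(W,y')$ also solves ROPF, then
\[
0=\sum\nolimits_i\big(f_i(y_i')-f_i(y_i)\big)\ge\mu^T\big(p(W)-p(V)\big).
\]
By \eqref{breg}, \eqref{tangent} and \eqref{kkt}, the right side is a sum of nonnegative terms, so all of them vanish. Thus $W$ is a multiple of $V$ and $W_j=\overline V=V_j$. Hence $W=V$, and $y'=p(W)=y$ by Step 1.

\emph{Step 4: the bound \eqref{sharp}.} Let $\mathcal K$ be the cone of vectors $h$ with $Jh\le0$ and $\nabla\sigma^Th\ge0$ for all active $\sigma$. For $h\in\mathcal K$, \eqref{kkt} and Steps 1 and 2 give $Jh=0$ and $h_j=0$.

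If $h\in\mathcal K$, then $h_+\in\mathcal K$. Indeed, $(Jh_+)_i\le(Jh)_i$ when $h_i>0$, and $(Jh_+)_i\le0$ otherwise. The other conditions have the forms $h_i\ge0$, $h_i\le0$ and $h_i\le h_k$, which survive taking positive parts.

So $h_+$ and $h_+-h$ are nonnegative vectors in $\ker J$ that vanish at $j$. By \eqref{J}, a zero entry of such a vector forces zeros at all neighbors. Both vectors therefore vanish, and $\mathcal K=\{0\}$. By homogeneity and compactness of the unit sphere, every $h$ satisfies
\[
\|h\|\le C\Big(\|(Jh)_+\|+\sum\nolimits_{\sigma\text{ active}}(-\nabla\sigma^Th)_+\Big).
\]
Apply this to $h=\eta(V,W)$ with $W\in\mathcal B$. Since $|\eta_i|\ge|W_i-V_i|/2$, \eqref{breg} and \eqref{tangent} give \eqref{sharp}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:dir}}

\begin{proof}
Let $J=J(X)$, $A=\{i:p_i(X)=0\}$ and $w=\overline V\mathbf 1-X\ge0$. For $i\in A$ we have $I_i<0$, $w_i>0$ and
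\[
(J_{AA}w_A)_i\ge(Jw)_i=-I_i(2X_i-\overline V)>0 .
\]
Hence $J_{AA}^{-1}\ge0$. With $\eta=\eta(X,W)$, let $\zeta$ vanish outside $A$ and put
\[
\zeta_A=J_{AA}^{-1}\big(p(W)-p(X)-J\eta\big)_A .
\]
By \eqref{breg}, $\zeta\ge0$. Take $h=\eta+\zeta$. Assertion 1) holds with equality on $A$. Outside $A$ it follows from \eqref{breg} and $(J\zeta)_i\le0$. By \eqref{free}, $\nabla\sigma^T\zeta\ge0$ for every active $\sigma$, so 2) follows from \eqref{tangent}.
\end{proof}

\section{Proof of Theorem \ref{th:plan}}

\begin{proof}
Write $w=(x,y)$ and $f(w)=\sum_if_i(y_i)$. List the constraints of all $\mathcal C_i$ as $q_l(w)\le0$, with $q_l$ smooth and convex. For $i\in\mathcal N_0$, $y_i$ is the constant $0$ and its bounds are dropped. By A2 there is $w^\circ$ with $\Pi x^\circ=x^\circ$ and all $q_l(w^\circ)<0$. Let $w^*=(x^*,p^*)$ represent the solution of ROPF.

Let $F(x)$ be the minimum of $f$ over the feasible $y$. This function is closed, proper and convex. The minimizing $y_i$ is the positive part of the left side of the power balance constraint, so it is Lipschitz in $x$. The map $\mathcal T:z^\nu\mapsto z^{\nu+1}$ is the Douglas--Rachford map for $F$ and the range of $\Pi$. Such a map is firmly nonexpansive, and its iterates converge to a fixed point if one exists \cite{Lions,Eckstein}. In particular $r_\nu$ is nonincreasing, and the fixed point set $\mathcal Z$ satisfies
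\begin{equation}\label{fejer}
\operatorname{dist}(z^{\nu+1},\mathcal Z)^2\le\operatorname{dist}(z^\nu,\mathcal Z)^2-r_\nu^2 .
\end{equation}

\emph{Step 1: multipliers.} Given $z$, let $w$ solve \eqref{prox}, and put $\xi=z-x\in\partial F(x)$ and $r=\|\mathcal Tz-z\|$. Then
\[
r^2=\|x-\Pi x\|^2+\|\Pi\xi\|^2 .
\]
By Slater's condition there is $\lambda\ge0$ with
\begin{equation}\label{proxkkt}
\nabla f(w)+\sum\nolimits_l\lambda_l\nabla q_l(w)=(\xi,0),\quad\lambda_lq_l(w)=0 .
\end{equation}
Convexity gives
\begin{equation}\label{slater}
\sum\nolimits_l\lambda_l|q_l(w^\circ)|\le f(w^\circ)-f(w)-\xi^T(x^\circ-x).
\end{equation}

Let $\Lambda$ be the polyhedron of pairs $(\lambda,\xi)$ with $\lambda\ge0$ and $\Pi\xi=0$ that satisfy \eqref{proxkkt} at $w^*$. The bounds on the neighbor copies are inactive at $w^*$, so these $\lambda$ are the KKT multipliers of ROPF. Thus $\Lambda$ is nonempty, it is bounded by \eqref{slater}, and
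\[
\mathcal Z=\{x^*+\xi:(\lambda,\xi)\in\Lambda\}.
\]
By Steps 1 and 2 of Appendix A and compactness, there is $c>0$ with the following property. At every point of $\Lambda$, all power balance multipliers and at least one upper voltage multiplier are at least $c$.

\emph{Step 2: error bound.} Let $z$ lie in a small fixed neighborhood of $\mathcal Z$, and put $\delta=\|x-x^*\|$. The proximal map is nonexpansive, so $\delta$ is small. Hence constraints inactive at $w^*$ have $\lambda_l=0$. By \eqref{slater}, $\lambda$ is bounded. The pair $(\lambda,\xi)$ therefore violates the linear conditions defining $\Lambda$ by at most $C(\delta+r)$.

The distance to a nonempty polyhedron is at most a constant times the violation of its defining conditions \cite{Hoffman}. So some $(\lambda^*,\xi^*)\in\Lambda$ has $\|\xi-\xi^*\|\le C(\delta+r)$. Put
\[
\Gamma=f(w)-f(w^*)-\xi^{*T}(x-x^*).
\]
Since $\xi\in\partial F(x)$,
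\begin{align*}
\Gamma&\le(\xi-\xi^*)^T(x-x^*)\\
&=(\Pi\xi)^T(x-x^*)+(\xi-\xi^*)^T(x-\Pi x)\le Cr(\delta+r).
\end{align*}
Let $D_l=q_l(w)-q_l(w^*)-\nabla q_l(w^*)^T(w-w^*)\ge0$. Convexity of $f$ and \eqref{proxkkt} at $w^*$ give
\[
\Gamma\ge\sum\nolimits_l\lambda_l^*\big(D_l-q_l(w)\big).
\]
Keep only the terms $D_l$ of the power balance constraints, which are given by \eqref{breg}, and the term of one upper voltage limit. For some $j$ with $V_j^*=\overline V$ we get
\[
\Gamma\ge c\sum_i\sum_{k\in N_i}\Big(\frac{\sqrt{x_{ii}}}{V_i^*}-\frac{\sqrt{x_{ik}}}{V_k^*}\Big)^2+c\big(\overline V^2-x_{jj}\big).
\]
Put $\beta_i=\sqrt{x_{ii}}/V_i^*$. Since $|x_{ik}-x_{kk}|\le2r$,
\[
\sum\nolimits_{i\sim k}(\beta_i-\beta_k)^2+(\beta_j-1)^2\le C(\Gamma+r^2).
\]
By connectivity, $\delta^2\le C(\Gamma+r^2)\le Cr(\delta+r)$. Hence $\delta\le Cr$, and
\[
\operatorname{dist}(z,\mathcal Z)+\|w-w^*\|\le Cr .
\]

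\emph{Step 3: rate.} The iterates eventually stay in the neighborhood of Step 2. From then on \eqref{fejer} contracts $\operatorname{dist}(z^\nu,\mathcal Z)$ by a factor $\rho<1$ that does not depend on $z^0$. Finally, $r_\nu\le\operatorname{dist}(z^\nu,\mathcal Z)$ by \eqref{fejer}.
\end{proof}

\section{Proof of Theorem \ref{th:main}}

Assume A1--A5. Unless stated otherwise, $E=\sum_iE_i$, $\Phi$ and $\Psi$ are evaluated with the true target $y=p^*$. Note that $\Phi\ge2$. Write $\underline\tau=\min_i\tau_i$, $\overline\tau=\max_i\tau_i$ and $\overline\phi=\max_i\phi_i$. Put
\[
\omega^*=(V^*,V^*,H(V^*))\in\Omega,\qquad\delta=\|\omega-\omega^*\|.
\]

Let $\omega\in\Omega$. On its box, $R_i\ge0$ where $V_i=L_i$, and $R_i\le0$ where $V_i=U_i$. Brouwer's theorem, applied to the projection of $V+R(V,u)$ onto the box, gives $X\in[L,U]$ with $R(X,u)=0$. We call $X$ an \emph{equilibrium} of $\omega$. It satisfies $u=H(X)$ and $G^-\le p(X)\le G^+$, so $X\in\mathcal F$.

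By \eqref{sharp}, $\|X-V^*\|\le C\|(G^+-p^*)_+\|$. Both $L$ and $U$ are within $\|U-L\|$ of $X$. Neighboring scales have ratio at most $\Phi$. Therefore
\begin{equation}\label{scale}
\overline\tau\le\Phi^{n-1}\underline\tau,\qquad\delta\le C\sqrt E\,\overline\tau\le C\Phi^n\underline\tau .
\end{equation}

The first lemma shows that the box cannot stall.

\begin{lemma}\label{lem:box}
At every $\omega\in\Omega$ there is a direction along which every vanishing slack has a positive derivative. If $\omega\ne\omega^*$, then for any fixed $\tau>0$ it can be chosen so that $E$ also has a negative derivative.
\end{lemma}

\begin{proof}
The matrix $M(V)=-\partial R(V,u)/\partial V$ equals
\[
\operatorname{diag}(1-\chi_i)\,Y+\operatorname{diag}\Big(a_i+\frac{u_i-(1-\chi_i)d_i}{V_i^2}\Big).
\]
Let $X$ be an equilibrium of $\omega$, so that $u=H(X)\ge0$. For $V$ within the voltage limits, A4 makes the block $M_{SS}$ positive definite. The other rows have a positive diagonal entry and no other nonzero entry. Hence $M(V)^{-1}\ge0$. The same holds for averages of these matrices. Their off-diagonal entries coincide, so all the inverses have the same positivity pattern.

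\emph{Step 1: shrinking.} Put
\[
\zeta^L=M(L)^{-1}R(L,u),\qquad\zeta^U=-M(U)^{-1}R(U,u),
\]
both nonnegative, and $\zeta=(\zeta^L,-\zeta^U,0)$. Along $\zeta$, each drift slack $s$ has derivative $-s$.

We have $R(L,u)=\widetilde M(X-L)$, where $\widetilde M$ is the average of $M$ on the segment from $L$ to $X$. Since reachability is transitive, the vectors
\begin{equation}\label{support}
X-L,\qquad\zeta^L,\qquad M(L)^{-1}(X-L)
\end{equation}
have the same support. The corresponding statement holds for $U-X$.

By $2\underline V_i>\overline V$, a limit slack has a positive partial derivative in each $L_k$ on which it depends, and a negative one in each $U_k$ on which it depends. Its derivative along $\zeta$ is thus nonnegative. It is positive if the slack depends on some $L_k<X_k$ or some $U_k>X_k$.

\emph{Step 2: translating.} Let $W$ be an equilibrium of $\omega^0$. By A5 it satisfies all limits strictly, apart from $p_i(W)=0$ on $\mathcal N_0$. Take $h$ from Lemma \ref{lem:dir} for $X$ and $W$. Let $h^u$ be the derivative of $H$ at $X$ along $h$. It vanishes on $\mathcal N_0$, as required. Differentiating $R(V,H(V))=0$ gives $M(X)h=(h_i^u/X_i)_i$. Define
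\[
h^L=M(L)^{-1}(h_i^u/L_i)_i,\qquad h^U=M(U)^{-1}(h_i^u/U_i)_i .
\]
All drift slacks have derivative zero along $(h^L,h^U,h^u)$.

The $k$th entry of $M(L)(h^L-h)$ vanishes whenever $L_k=X_k$. So $|h^L-h|$ is bounded by a multiple of $M(L)^{-1}(X-L)$. By \eqref{support}, $h_k^L=h_k$ whenever $L_k=X_k$. Likewise $h_k^U=h_k$ whenever $U_k=X_k$.

\emph{Step 3: the first assertion.} Consider the direction $(h^L,h^U,h^u)+\kappa\zeta$ and a vanishing limit slack $s$. If $s$ depends on some $L_k<X_k$ or $U_k>X_k$, its derivative is positive for large $\kappa$.

Otherwise the arguments of $s$ and their velocities agree with those of $(X,X,H(X))$ and $(h,h,h^u)$. The function $V\mapsto s(V,V,H(V))$ is one of $\sigma$, $p_i$ and $\overline p_i-p_i$. It vanishes at $X$ and is positive at $W$. By Lemma \ref{lem:dir}, its derivative along $h$ is positive.

Vanishing drift slacks have derivative zero so far. Add a small positive multiple of $(-M(L)^{-1}\mathbf 1,M(U)^{-1}\mathbf 1,0)$. This makes their derivatives positive and preserves the other strict inequalities.

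\emph{Step 4: the second assertion.} If $L\ne U$, use $\zeta$. Along it no $G_i^+$ increases and every positive width decreases, so $E$ has a negative derivative.

If $L=U=X$, then $X\ne V^*$, and by \eqref{sharp} some $p_i(X)$ exceeds $p_i^*$. Take $h$ from Lemma \ref{lem:dir} with $W=V^*$, and use $(h,h,h^u)$. Widths and drift slacks have derivative zero. The derivative of $G_i^+$ is at most $p_i^*-p_i(X)$, so again $E$ has a negative derivative.

In both cases the vanishing slacks have nonnegative derivatives. Adding a small multiple of the direction from Step 3 finishes the proof.
\end{proof}

The second lemma turns these directions into a gain for a single bus.

\begin{lemma}\label{lem:gain}
There are positive constants $c,C,K$ and $\theta_0\le1$, independent of the initial state, with the following property. Suppose that in some round $\omega\in\Omega^\circ$, \eqref{room} holds, and $2\overline\phi^{1/2}\le\theta\le\theta_0$. Put $\vartheta=1$ if $\underline\tau\le\theta$, and $\vartheta=\theta^2$ otherwise. Then at least one of the following holds:
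\begin{enumerate}
\item[(a)] $\Phi\le K$ and $\Psi\le C+\frac{3m}2\log\overline\phi$;
\item[(b)] some admissible move lowers $\Psi$ by at least $c\,\vartheta\,\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
We repeatedly use an elementary fact. A function on $[0,r]$ with initial slope at most $-\gamma<0$ and a $\Lambda$-Lipschitz derivative can be lowered by $\frac\gamma2\min\{r,\gamma/\Lambda\}$.

\emph{Case 1: $\Phi>K:=(8m+4)(n+|\mathcal E|)$.} The largest term $\Theta$ of $\Phi$ is at least $\Phi/(n+|\mathcal E|)>8m+4$. If it is some $E_i$, let $A=\mathcal N$. If it belongs to a line $i\sim k$ with $\tau_i<\tau_k$, let $A=\{j:\tau_j\le\tau_i\}$. In either case
\begin{align*}
\sum_{j\in A}\frac{\partial\Psi}{\partial\log\tau_j}
&=\sum_{j\in A}(4m_j-2E_j)-\sum_{\substack{j\in A,\ l\notin A\\ j\sim l}}\Big(\frac{\tau_l}{\tau_j}-\frac{\tau_j}{\tau_l}\Big)\\
&\le4m+2-\Theta\le-\Theta/2 .
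\end{align*}
One of these derivatives is therefore at most $-c\Phi$. Raising $\tau_j$ by a factor up to two is admissible, and the second derivative in $\log\tau_j$ is at most $C\Phi$ on that range. This gives (b).

From now on $\Phi\le K$, so it suffices to gain $c\vartheta$. By \eqref{scale}, $\overline\tau+\delta\le C\underline\tau$. Also $\|\nabla_\omega E\|\le C/\underline\tau$. Put
\[
\ell=\min\{\theta,\underline\tau\},\qquad\varrho=\min\{\ell,\underline s\}\le1 .
\]
For a small constant $c_0$, changing one coordinate of $\omega$ by at most $c_0\varrho$ leaves each slack at least half its value. By \eqref{room} such a change is admissible. The derivative of $b(s/\theta)$ in $s$ is $-(1/s-1/\theta)_+$. Along such a change, the derivative of $\Psi$ is therefore $C/\varrho^2$-Lipschitz. Consequently some admissible move gains at least
\begin{equation}\label{gain}
c\,\min\{1,\ \varrho\|\nabla_\omega\Psi\|\}^2 .
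\end{equation}

The strict inequalities of Lemma \ref{lem:box} persist on a neighborhood of each point, on which the other slacks stay away from zero. A finite cover of $\Omega$ thus yields $\gamma>0$ such that every $\omega\in\Omega$ has a unit vector $h^\circ$ with
\[
\nabla s^Th^\circ\ge\gamma\quad\text{whenever }s(\omega)\le\gamma .
\]
Take $\theta_0\le\gamma$. Only slacks below $\theta$ contribute to the barrier, so this inequality covers all contributing slacks.

\emph{Case 2: $\underline s\le\varepsilon\ell$.} Here $\varepsilon\le1/2$ is a constant, chosen so small that
\[
\nabla_\omega\Psi^Th^\circ\le\frac C{\underline\tau}-\frac\gamma{2\underline s}\le-\frac\gamma{4\underline s}.
\]
Since $\varrho=\underline s$, \eqref{gain} gives (b). In the remaining cases $\varrho\ge\varepsilon\ell$.

\emph{Case 3: $E\le m$.} Then
\[
\sum\nolimits_j\partial\Psi/\partial\log\tau_j=4m-2E\ge2m .
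\]
If $\tau_j\ge2\sqrt{\phi_j}$ for all $j$, every scale may be halved. Lowering one of them then gains a constant, which gives (b). Otherwise $\underline\tau<2\overline\phi^{1/2}\le\theta$, so $\underline s>\varepsilon\underline\tau$ and
\[
\Psi\le K+4m\log\overline\tau+m\log\frac1{\varepsilon\underline\tau}\le C+3m\log\underline\tau .
\]
This gives (a).

\emph{Case 4: $E>m$.} The numerators of the $E_i$ are bounded on $\Omega$, so $\underline\tau\le C$. We claim that
\begin{equation}\label{grad}
\|\nabla_\omega\Psi\|\ge c/\underline\tau .
\end{equation}

First let $\delta\le\delta_0$, with $\delta_0$ fixed below. Take $h=\omega^*-\omega+C_1\delta^2h^\circ$. Since $s(\omega^*)\ge0$, Taylor's formula gives $\nabla s^T(\omega^*-\omega)\ge-s-C\delta^2$. For a large constant $C_1$, every slack below $\theta$ then has $\nabla s^Th\ge-s$. The barrier sum thus has derivative at most $m$ along $h$.

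Each function $e$ among $G_i^+-p_i^*$ and $U_i-L_i$ vanishes at $\omega^*$, so $\nabla e^Th\le-e+C\delta^2$. Hence
\[
\nabla_\omega\Psi^Th\le m-2E+C\delta^2/\underline\tau\le-m+C\delta\le-m/2
\]
for a small constant $\delta_0$. As $\|h\|\le C\underline\tau$, \eqref{grad} follows.

Now let $\delta\ge\delta_0$. Then $c\le\underline\tau\le\overline\tau\le C$, so $(\omega,\tau)$ lies in a fixed compact set on which $\omega\ne\omega^*$. Lemma \ref{lem:box} and a finite cover give a constant $\gamma'>0$ and, at each point, a unit vector $h$ with
\[
\nabla_\omega E^Th\le-\gamma',\qquad\nabla s^Th\ge0\ \text{ whenever }s\le\gamma'.
\]
Take also $\theta_0\le\gamma'$. Then $\|\nabla_\omega\Psi\|\ge\gamma'$, which proves \eqref{grad}.

By \eqref{gain} and \eqref{grad}, some move gains $c(\ell/\underline\tau)^2$. Since $\underline\tau\le C$, this gives (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
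Assertion 1) is contained in Lemma \ref{lem:safe}. For 2), let $\Phi_\nu$ and $\Psi_\nu$ be the values at $(\omega^\nu,\tau^\nu)$ with target $p^*$ and threshold $\theta_\nu$. In this proof $c$ and $C$ may depend on the initial state, but $\rho_1$ and $c_1$ do not.

\emph{Step 1: the target error is small relative to the scales.} By \eqref{phi} and Theorem \ref{th:plan}, $\overline\phi^{\,\nu}\le C\rho_1^\nu$ for a fixed $\rho_1\in(\max\{\rho,1/2\},1)$.

In round $\nu-n$ some bus changes its $z_i$ by at least $r_{\nu-n}/\sqrt n$. By round $\nu$ this value has reached every bus, after at most $n$ halvings. Also $\phi_i^\nu\ge2^{-n}$ for $\nu\le n$. Since $r_\nu$ is nonincreasing, $\phi_i^\nu\ge cr_\nu$ for all $i$ and $\nu$. The rule $\tau_i^{\nu+1}\ge\min\{\tau_i^\nu,\sqrt{\phi_i^\nu}\}$ then gives $\underline\tau^\nu\ge c\sqrt{r_\nu}$. So, for large $\nu$,
\[
\epsilon_\nu:=\|y^\nu-p^*\|/\underline\tau^\nu\le C\sqrt{r_\nu},
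\]
which decays geometrically.

\emph{Step 2: one round.} A single admissible move, or a whole round, changes each $G_k^+$ and each $U_k-L_k$ by at most $C\tau_k$. It changes each scale by at most a factor two. Afterwards, therefore, $\Phi\le C\Phi_\nu$. We also have
\[
\big|(\xi+\beta)_+^2-\xi_+^2\big|\le|\beta|(1+\xi_+^2)+\beta^2
\]
for real $\xi,\beta$. For large $\nu$, the potentials with targets $y^\nu$ and $p^*$ thus differ by at most $C\epsilon_\nu\Phi_\nu$, both before and after such a move or round.

Executing buses share no term of $\Psi$, so their gains add. The largest proposal in the network is executed. With target $y^\nu$, the round hence lowers the potential by at least half the gain of any admissible move. Replacing $\theta_\nu$ by $\theta_{\nu+1}$ does not raise the potential.

Lemma \ref{lem:gain} applies for all large $\nu$, because $\theta_\nu\to0$ polynomially and $\overline\phi^{\,\nu}\to0$ geometrically. Likewise $\epsilon_\nu/\vartheta_\nu\to0$. In case (b), the target error therefore removes only a vanishing fraction of the guaranteed gain. In case (a), $\Psi_{\nu+1}\le\Psi_\nu+CK\epsilon_\nu$. For all large $\nu$ we obtain
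\begin{equation}\label{rec}
\Psi_{\nu+1}\le\max\{\Psi_\nu-c_1\vartheta_\nu,\ C-c_1\nu\}
\end{equation}
with a constant $c_1>0$.

\emph{Step 3: the rate.} The barrier is nonnegative, so
\[
\Psi\ge\Phi+4m\log\underline\tau\ge4m\log(\Phi^n\underline\tau)-C .
\]
With \eqref{scale} this gives
\begin{equation}\label{final}
\underline\tau^\nu+\|\omega^\nu-\omega^*\|\le Ce^{\Psi_\nu/(4m)} .
\end{equation}
Since $\vartheta_\nu\ge(\nu+1)^{-1/2}\ge\sqrt{\nu+1}-\sqrt\nu$, induction on \eqref{rec} gives $\Psi_\nu\le C-c_1\sqrt\nu$. By \eqref{final}, $\underline\tau^\nu\le\theta_\nu$ for all large $\nu$, and then $\vartheta_\nu=1$. A second induction on \eqref{rec} gives $\Psi_\nu\le C-c_1\nu$. Hence
\[
\|\omega^\nu-\omega^*\|\le Ce^{-c_1\nu/(4m)} .
\]
The functions $G^\pm$ are Lipschitz on $\Omega$ and equal $p^*$ at $\omega^*$. The enclosure \eqref{enclose} now gives assertion 2) with $\alpha=c_1/(4mT)$.
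\end{proof}

\end{document}
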